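# How much can robust NAS gain in the kernel regime? An exponential lower bound for convolutional search, tight for many channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for robust neural architecture search (NAS) are governed by a kernel norm, which the search tries to make small. We ask how much smaller the search can make it than the best kernel fixed in advance. We consider infinitely wide convolutional networks of depth $L\ge3$ with circular padding, and search over the activation, skip connection and filter size of each layer. Images have $p$ unit-norm pixels in $\mathbb R^d$, and the adversary rotates each pixel by at most $\rho\le1/2$. The searched network must withstand one more such perturbation than the fixed kernel. For every $d\ge2$ and $p\ge(CL^3\rho^{-8})^{L-1}$, we construct tasks on which search reduces the squared norm by a factor
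$$\exp\Big(\big(\tfrac{\pi^2}{6}-1\big)\frac{L-2}{\rho^2}-O\big(L\log\tfrac1\rho\big)\Big).$$
When $d\ge5p\rho^{-5}$, we prove an upper bound with the same leading term, including its constant. For fully connected networks of unlimited depth, the corresponding factor tends to just $1/\sin^2\rho$ as $p,d\to\infty$.

## 1 Introduction

Robust NAS looks for architectures that perform well after adversarial training. Wu et al. (2024) approach it from two sides. They tabulate 6,466 adversarially trained architectures, and they give generalization bounds of order $\sqrt{\mathbf y^\top\mathbf K^{-1}\mathbf y/N}$, where $\mathbf K$ is built from the neural tangent kernel (NTK). Their theory covers search over activations, skip connections and filter sizes. Their clean bound uses clean and once-perturbed inputs, and their robust bound uses once- and twice-perturbed inputs.

These bounds treat one architecture at a time, and they have the same form for fully connected networks (FCNNs) and convolutional networks (CNNs). Two questions remain. *By how much can search improve a bound of this type? How much of that improvement can a finite benchmark contain?*

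We answer them for the squared kernel norm needed to classify with a robust margin. We compare the best architecture for each task with an arbitrary kernel chosen before the task is known. Our contributions concern infinite width, circular padding, unit-norm pixels and per-pixel attacks.

- **A lower bound against every kernel.** On sufficiently large images, a searched CNN can be robust at exponentially lower cost than the fixed kernel needs for clean data alone. Up to logarithmic terms, the exponent is $(\pi^2/6-1)(L-2)/\rho^2$. Replacing the fixed kernel by a benchmark of $M$ kernels reduces this bound only by a factor $M$ (Theorem 1).
- **A matching upper bound for many channels.** If $d\ge5p\rho^{-5}$, one kernel competes with the whole search space at this exponent, at the price of one perturbation (Theorem 2).
- **A separation between the two search spaces.** For $d\ge5$, search over all FCNNs gains at most $2/\sin^2\rho$ in the same comparison (Proposition 3).
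- **Consequences for training.** Under the same conditions, both CNN bounds carry over to the number of samples that multi-objective adversarial SGD needs to reduce the cross-entropy loss (Corollary 4).

The proofs view a convolutional NTK as the generating function of a branching random walk. Choosing an activation chooses the offspring law of one generation. Competing with all these choices is a problem of universal coding, and the constant $\pi^2/6-1$ comes from its exact cost.

## 2 Related work

**NAS and adversarial training.** Cao and Gu (2019) prove NTK generalization bounds for standard training. Zhu et al. (2022) extend them to activation and skip connection search, and Wu et al. (2024) consider multi-objective adversarial training and CNNs. Gao et al. (2019) and Zhang et al. (2020) analyze adversarial training through online convex optimization, as we do in Corollary 4. These works do not compare a search space with the best fixed kernel.

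**Comparing kernels.** Deep and shallow ReLU NTKs have essentially the same function space (Bietti and Bach, 2021). Simon et al. (2022) realize every dot-product kernel with nonnegative coefficients as a shallow NTK. The closest result to ours is due to Kothari and Livni (2020). On $\{0,1\}^n$, they represent all classifiers of all Euclidean kernels in a single kernel space, losing a factor $n^{3/2}$ in norm. Their kernels depend only on norms and one inner product, which excludes local filters. We bound the analogous loss for CNNs from both sides.

**Tools.** The pixelwise power series of convolutional kernels is studied by Geifman et al. (2022) and Barzilai et al. (2023). The branching description of compositional kernels appears in Daniely et al. (2017) and Liang and Tran-Bach (2022). Averaging over parities is a standard way to defeat a fixed kernel; see Daniely and Malach (2020). Smoothing across a gap between two radii is used by Ashtiani et al. (2023). Sums of maximum likelihoods go back to Shtarkov (1987), and their evaluation through the tree function to Szpankowski (1998). Our contribution is to reduce the gain of robust search to such a sum over trees, and to estimate that sum from both sides.

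## 3 The gain of robust NAS

### 3.1 Problem setting

**Assumption 1 (Inputs).** An image is $X=(x_j)_{j\in\mathbb Z_p}$, where each $x_j$ is a unit vector in $\mathbb R^d$. The set $\mathcal B(X,r)$ consists of the images $\hat X$ with $\angle(\hat x_j,x_j)\le r$ for all $j$.

Put $H=L-1$ and $F_0=X$. A residual CNN of width $m$ is
$$F_1=\sigma_1\Big(\frac{\mathcal W_1*F_0}{\sqrt{\kappa_1}}\Big),\qquad F_l=\sigma_l\Big(\frac{\mathcal W_l*F_{l-1}}{\sqrt{\kappa_lm}}\Big)+\alpha_lF_{l-1}\quad(2\le l\le H),$$
with output $\langle W_L,F_H\rangle/\sqrt{mp}$. The weights are independent standard Gaussians, and the convolutions are circular.

**Assumption 2 (Search space).** Each $\sigma_l$ is Lipschitz. Each $\alpha_l$ is $0$ or $1$, with $\alpha_1=0$. Each filter size $\kappa_l$ is odd and at most $p$. No layer is identically zero.

For two images put $t_j=\langle x_j,x'_j\rangle$. Let $A_l$ average a function on $\mathbb Z_p$ over the centered window of size $\kappa_l$. We take the usual infinite-width recursion as the definition of the NTK. Starting from $\Sigma_{0,j}=t_j$, $\Theta_{0,j}=0$ and $\mu_0=0$, set
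$$
\begin{aligned}
\mu_l&=\mathbb E\sigma_l(\zeta)+\alpha_l\mu_{l-1},\\
\Sigma_{l,j}&=\mathbb E[\sigma_l(\zeta)\sigma_l(\zeta')]+\alpha_l\big(\Sigma_{l-1,j}+2\mu_{l-1}\mathbb E\sigma_l(\zeta)\big),\\
\Theta_{l,j}&=\mathbb E[\sigma_l'(\zeta)\sigma_l'(\zeta')]\,\big(A_l(\Sigma_{l-1}+\Theta_{l-1})\big)_j+\alpha_l\Theta_{l-1,j}.
\end{aligned}\tag{1}
$$
Here $(\zeta,\zeta')$ is centered Gaussian with variances $\Sigma_{l-1,j}(\mathbf 1)$ and covariance $(A_l\Sigma_{l-1})_j$. The NTK is $p^{-1}\sum_j(\Sigma_{H,j}+\Theta_{H,j})$. We divide it by its value at $t=\mathbf1$ and write $\mathcal S_L$ for the set of resulting kernels.

A *normalized kernel* is any continuous positive semidefinite kernel $U$ with $U(X,X)\le1$. Its reproducing kernel Hilbert space is $\mathcal H_U$. A *task* $\mathcal D$ is a distribution of images with labels in $\{\pm1\}$.

**Definition 1 (Robust complexity).**
$$\Gamma_U(\mathcal D,r)=\inf\big\{\|g\|_U^2:\ y\,g(\hat X)\ge1\text{ for all }(X,y)\in\operatorname{supp}\mathcal D,\ \hat X\in\mathcal B(X,r)\big\}.$$

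**Definition 2 (Gain of search).** For a set $\mathcal S$ of normalized kernels,
$$V_\rho(\mathcal S)=\inf_U\ \sup_{K\in\mathcal S,\ \mathcal D,\ r\ge0}\ \frac{\Gamma_U(\mathcal D,r)}{\Gamma_K(\mathcal D,r+\rho)}.$$
The infimum is over all normalized kernels. The supremum is over the cases with finite denominator.

**Remarks:** *a)* The score $\mathbf y^\top\mathbf K^{-1}\mathbf y$ is the least squared norm of an interpolant. The quantity $\Gamma$ is its margin version, with all perturbations included. *b)* The case $r=0$ compares clean with once-perturbed inputs, and $r=\rho$ compares once- with twice-perturbed inputs. *c)* Wu et al. (2024) use zero padding and one common filter size. Their factor $1/L$ is absorbed in $\sigma_l$ here. Our attack is the analogue of the $\ell_\infty$ attack in their benchmark, whereas their theory uses $\ell_2$ balls. Our proofs do not rely on their theorems.

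### 3.2 Lower and upper bounds

Throughout, $c_*=\pi^2/6-1$, and $c,C$ denote positive absolute constants.

**Theorem 1 (Lower bound).** Let $L\ge3$, $0<\rho\le1/2$, $d\ge2$ and $p\ge(CL^3\rho^{-8})^{L-1}$. Put
$$W=\exp\Big(c_*\frac{L-2}{\rho^2}-CL\log\frac1\rho\Big).$$
Under Assumptions 1 and 2, for any normalized kernels $U_1,\dots,U_M$ there are a task $\mathcal D$ and $K\in\mathcal S_L$ with $\Gamma_K(\mathcal D,\rho)<\infty$ and
$$\min_i\Gamma_{U_i}(\mathcal D,0)\ \ge\ \frac WM\,\Gamma_K(\mathcal D,\rho).$$
In particular, $V_\rho(\mathcal S_L)\ge W$.

**Remarks:** *a)* Since $\Gamma$ increases with the radius, the inequality also holds with radius $\rho$ on both sides. A benchmark that is within a factor $R$ of $\mathcal S_L$ on every task therefore has at least $W/R$ entries. *b)* A menu of $J$ activations gives at most $(2Jp)^L$ architectures. For fixed $J,L$ and the smallest admissible $p$, this is polynomial in $1/\rho$, so such a menu still loses an exponential factor.

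**Theorem 2 (Upper bound).** Let $L\ge3$, $0<\rho\le1/2$ and $d\ge5p\rho^{-5}$. Put
$$Z=\exp\Big(c_*\frac{L-2}{\rho^2}+CL\log\frac{L\log(2p)}\rho\Big).$$
Under Assumptions 1 and 2, there is a normalized kernel $U$ with the following property. For every $K\in\mathcal S_L$ and $g\in\mathcal H_K$ there is $h\in\mathcal H_U$ such that $\|h\|_U^2\le Z\|g\|_K^2$ and each value $h(X)$ is an average of $g$ over $\mathcal B(X,\rho)$. In particular, $V_\rho(\mathcal S_L)\le Z$.

**Remarks:** *a)* Fix $L$ and let $\rho\to0$, with $p,d$ satisfying both theorems and $\log\log p=o(\rho^{-2})$. Then
$$\rho^2\log V_\rho(\mathcal S_L)\longrightarrow\Big(\frac{\pi^2}6-1\Big)(L-2).$$
*b)* The set $\mathcal B(X,\rho)$ lies in the ball of radius $\rho$ for the norm $\|\cdot\|_{\rm F}/\sqrt p$. Hence the upper bound also holds for $\ell_2$ attacks within our input space.

Let $\mathcal S_{\rm FC}$ be the set of normalized NTKs of FCNNs of all depths $L\ge2$. These are given by (1), with the flattened image $X/\sqrt p$ treated as one pixel.

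**Proposition 3 (Fully connected search).** Under Assumptions 1 and 2, for $d\ge5$ and $0<\rho\le1/2$,
$$1-\frac1{p\sin^4\rho}\ \le\ \sin^2\!\rho\cdot V_\rho(\mathcal S_{\rm FC})\ \le\ \frac{d-3}{d-4}.$$

The exponential gain thus comes from combining activation search with local filters.

### 3.3 Multi-objective adversarial training

Let $\ell(z)=\log(1+e^{-z})$ and $\mathcal L_r(g)=\mathbb E\max_{\hat X\in\mathcal B(X,r)}\ell(y\,g(\hat X))$. We use the kernel version of the algorithm of Wu et al. (2024), started at $g_1=0$. Step $i$ draws a fresh sample $(X_i,y_i)$ and obtains $\hat X_i$ from an adversary. It then takes a gradient step of size $\gamma$ in the kernel space on
$$\ell_i(g)=(1-\beta)\,\ell(y_ig(X_i))+\beta\,\ell(y_ig(\hat X_i)),\qquad\beta\in[0,1].$$
The output $\bar g$ is a uniformly chosen iterate.

**Corollary 4.**

*a)* In the setting of Theorem 1, the task and $K$ can be chosen so that the following holds for some $N$. Training $K$ for $N$ steps against the worst-case adversary of radius $\rho$, with $\beta=1$ and $\gamma=0.01$, gives $\mathbb E\mathcal L_\rho(\bar g)\le0.02$. Training any $U_i$, with any $\beta$, any adversary and any $\gamma\le1$, leaves $\mathcal L_0\ge0.6$ throughout the first $cNW/M$ steps.

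*b)* In the setting of Theorem 2, let $g$ be one of the first $N$ iterates for any $K\in\mathcal S_L$, trained with $\gamma\le1$. Let $0<\delta\le1$. Training $U$ with step size $\delta$ for $\lceil2ZN/\delta^2\rceil$ steps, against the worst-case adversary of radius $\rho$, gives
$$\mathbb E\big[(1-\beta)\mathcal L_0(\bar g)+\beta\mathcal L_\rho(\bar g)\big]\le(1-\beta)\mathcal L_\rho(g)+\beta\mathcal L_{2\rho}(g)+\delta.$$

## 4 Conclusion

For large images with many channels, each convolutional layer after the first multiplies the gain of robust search by roughly $\exp(c_*/\rho^2)$. Fully connected depth adds nothing to leading order.

These are worst-case results in the kernel regime. The hard tasks are parities of up to $O(L\rho^{-4})$ pixels. They use activations of high Hermite degree and are expensive even for the searched network. Corollary 4a bounds the cross-entropy loss, not the classification error. We have not proved the upper bound for few channels or the lower bound for $\ell_2$ attacks.

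## Contents of the Appendix

Appendix A fixes notation, and Appendix B contains the auxiliary lemmas. Appendices C and D prove the two theorems. Appendix E proves Proposition 3 and Corollary 4.

## A Symbols and notation

For $n\in\mathbb N_0^p$, write $t^n=\prod_jt_j^{n_j}$ and $|n|=\sum_jn_j$. Let $a_n(K)$ be the coefficient of $t^n$ in $K$, and put $\bar a_n=\sup_{K\in\mathcal S_L}a_n(K)$. We identify a set $S\subseteq\mathbb Z_p$ with its indicator vector. The width plays no further role, so $m$ now denotes a count.

We use three standard facts.

- If $K'-K$ is positive semidefinite, then $\|g\|_{K'}\le\|g\|_K$.
- If $K(X,X')=\langle\Phi(X),\Phi(X')\rangle$, then $\langle v,\Phi(\cdot)\rangle$ has norm at most $\|v\|$ in $\mathcal H_K$.
- (Mehler's formula.) The orthonormal Hermite polynomials satisfy $\mathbb E[h_k(\zeta)h_{k'}(\zeta')]=\mathbb 1\{k=k'\}z^k$ for standard Gaussians with correlation $z$.

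## B Some auxiliary lemmas

Consider a process of particles on $\mathbb Z_p$ that runs from level $H$ down to level $0$. At level $H$, a uniformly chosen site receives nothing, one *ordinary* particle, or one *marked* particle. Step $l$ produces level $l-1$ as follows.

- Each ordinary particle independently draws a symbol from a law $\psi_l$ on $\{*,1,2,\dots\}$. The symbol $k$ gives it $k$ ordinary children.
- The marked particle, if present, draws a symbol from a law on $\{*\}\cup(\mathbb N_0\times\{0,1\})$ that depends only on $l$. The symbol $(k,e)$ gives it $k$ ordinary and $e$ marked children.
- The symbol $*$ gives one child of the parent's type at the parent's site. Every other child is displaced from its parent by an independent uniform element of the centered window of size $\kappa_l$.

**Lemma 1 (Branching representation).** For each $K\in\mathcal S_L$ there is such a process in which no marked particle reaches level $0$, and $a_n(K)$ is the probability that the occupation numbers at level $0$ equal $n$.

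*Proof.* We show by induction that
$$\Sigma_{l,j}=\nu_l+\omega_lP_{l,j},\qquad\Theta_{l,j}=\theta_lQ_{l,j},\qquad\nu_l\ge\mu_l^2,\quad\omega_l,\theta_l\ge0.$$
Here $P_{l,j}$ and $Q_{l,j}$ are the generating functions of the level-0 descendants of an ordinary and a marked particle at level $l$ and site $j$. For $l=0$, take $P_{0,j}=t_j$, $\omega_0=1$ and $\nu_0=\theta_0=0$.

By Mehler's formula, both two-point expectations in (1) are power series with nonnegative coefficients in the covariance $\nu_{l-1}+\omega_{l-1}(A_lP_{l-1})_j$. They converge at $t=\mathbf1$ because $\sigma_l$ is Lipschitz. Hence they are power series in $(A_lP_{l-1})_j$ with nonnegative summable coefficients. Note that $(A_lP_{l-1})_j$ is the generating function of one displaced ordinary child.

The constant term of $\Sigma_{l,j}$ is at least
$$(\mathbb E\sigma_l)^2+\alpha_l(\nu_{l-1}+2\mu_{l-1}\mathbb E\sigma_l)\ge\mu_l^2.$$
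The rest is a nonnegative combination of $P_{l-1,j}$ and the powers $(A_lP_{l-1})_j^k$ with $k\ge1$. Normalizing its coefficients defines $\psi_l$.

Likewise, $\Theta_{l,j}$ is a nonnegative combination of $Q_{l-1,j}$ and the products $(A_lP_{l-1})_j^k(A_lQ_{l-1})_j^e$ with $e\in\{0,1\}$. This defines the marked law. If $\omega_l$ or $\theta_l$ vanishes, that type never occurs at level $l$, and its law is irrelevant. Finally, $K$ is proportional to $p^{-1}\sum_j(\nu_H+\omega_HP_{H,j}+\theta_HQ_{H,j})$. ∎

Put $u(m)=m^me^{-m}/m!$, with $u(0)=1$. This sequence is decreasing, and $1/u(m)\le3\sqrt{m+1}$. For counts $m_a$ with sum $m$,
$$\frac{m!}{\prod_am_a!}\prod_a\Big(\frac{m_a}m\Big)^{m_a}=\frac{\prod_au(m_a)}{u(m)}.\tag{2}$$
The left side is the largest probability that $m$ independent draws from one law have these counts. The empirical law attains it. Define $F(x)=\sum_{m\ge0}u(m)e^{-xm}$.

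**Lemma 2 (The constant).** For $0<s\le1$,
$$\frac s{2e}\,e^{c_*/s}\le\prod_{k\ge1}F(sk)\le e^{c_*/s}.$$

*Proof.* The classical tree function identity states that $\sum_{m\ge0}m^m(\tau e^{-\tau})^m/m!=1/(1-\tau)$ for $0\le\tau<1$. Thus $F(x)=1/(1-\tau)$ when $x=\tau-1-\log\tau$, and
$$\int_0^\infty\log F(x)\,dx=\int_0^1\Big(\frac1\tau-1\Big)\log\frac1{1-\tau}\,d\tau=\frac{\pi^2}6-1.$$
Since $\log F$ decreases, $\sum_k\log F(sk)$ lies between $s^{-1}\int_s^\infty\log F$ and $s^{-1}\int_0^\infty\log F$. For $x\le1$ we have $F(x)\le1/(1-e^{-x})\le2/x$. Hence $s^{-1}\int_0^s\log F\le\log(2e/s)$. ∎

For $S\subseteq\mathbb Z_p$, let $g_S(X)=\prod_{j\in S}\langle x_j,e_1\rangle$. In the task $\mathcal D_S$, the image is uniform on $\{\pm e_1\}^p$ and the label is $g_S(X)$. For independent such images, put $w_S(U)=\mathbb E[g_S(X)g_S(X')U(X,X')]$.

**Lemma 3 (Parities).** For every normalized kernel $U$,
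$$\sum_Sw_S(U)\le1,\qquad\mathbb E_{\mathcal D_S}[y\,h(X)]\le\|h\|_U\sqrt{w_S(U)}\quad(h\in\mathcal H_U).$$
Consequently $\Gamma_U(\mathcal D_S,0)\ge1/w_S(U)$. For every kernel $K=\sum_na_nt^n$ with $a_n\ge0$,
$$\Gamma_K(\mathcal D_S,\rho)\le\frac1{a_S\cos^{2|S|}\rho}.$$

*Proof.* On the cube, $\sum_Sg_S(X)g_S(X')=2^p\mathbb 1\{X=X'\}$. Therefore $\sum_Sw_S(U)=\mathbb EU(X,X)\le1$. The second inequality is Cauchy–Schwarz, since $w_S(U)=\|\mathbb E[y\,U(X,\cdot)]\|_U^2$.

The kernel $K-a_S\,g_S\otimes g_S$ is positive semidefinite, so $\|g_S\|_K^2\le1/a_S$. For $\hat X\in\mathcal B(X,\rho)$, we have $y\,g_S(\hat X)=\prod_{j\in S}\langle\hat x_j,x_j\rangle\ge\cos^{|S|}\rho$. ∎

## C Proof of Theorem 1

Put $s=-2\log\cos\rho$, so that $\rho^2\le s\le\rho^2+\rho^4$. Set
$$m_*=\Big\lceil\frac4s\log\frac6s\Big\rceil,\qquad\bar n=m_*+\frac{7H}{s^2},\qquad W_*=\sum_{|S|\le\bar n}\bar a_Se^{-s|S|}.$$
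We first show that $W_*\ge2W$. To do so, we build many architectures that put weight on disjoint families of sets $S$.

**Step 1: offspring profiles.** A *profile* is a finitely supported sequence $b=(b_k)_{k\ge1}$ of nonnegative integers. It describes a generation in which $b_k$ parents have $k+1$ children and the other parents have one. Give it the weight $\pi(b)=\prod_ku(b_k)e^{-skb_k}$. The total weight is $\prod_kF(sk)$.

Under the normalized weights, the $b_k$ are independent. Since $u$ decreases, the mean of $b_k$ is at most that of the geometric law proportional to $e^{-skb_k}$, namely $1/(e^{sk}-1)$. Comparison with integrals gives
$$\mathbb E\sum_kb_k\le\frac1s\log\frac6s,\qquad\mathbb E\sum_kkb_k\le\frac{\pi^2}{6s^2}.$$
Let $\mathcal P$ be the set of profiles with $\sum_kb_k\le m_*$ and $\sum_kkb_k\le7/s^2$. By Markov's inequality, it carries at least half of the weight. Lemma 2 then gives
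$$\sum_{b\in\mathcal P}\pi(b)\ge\frac s{4e}\,e^{c_*/s}.\tag{3}$$

**Step 2: one architecture for each sequence of profiles.** Fix $\mathbf b=(b^{(1)},\dots,b^{(H-1)})\in\mathcal P^{H-1}$. A tree has *type* $\mathbf b$ if its root, at level $H$, has $m_*$ children, and level $l$ has profile $b^{(l)}$ for $1\le l<H$. Its level sizes are
$$m_H=1,\qquad m_{H-1}=m_*,\qquad m_{l-1}=m_l+\sum_kkb^{(l)}_k\le\bar n.$$
Each profile is feasible because $m_l\ge m_*$ for $l<H$.

Let $\psi_l$ be the empirical offspring law at level $l$. Let $B$ be the least odd integer with $B\ge7H\bar n^2$. Take
$$\sigma_l=\sum_k\sqrt{\psi_l(k)}\,h_k,\qquad\alpha_l=0,\qquad\kappa_l=B^l.$$
Since $B\le CL^3\rho^{-8}$, all filter sizes are at most $p$.

By Mehler's formula, $p^{-1}\sum_j\Sigma_{H,j}$ is the generating function of the process started from one ordinary particle, with offspring laws $\psi_l$. By (2) and the monotonicity of $u$, its tree has type $\mathbf b$ with probability at least
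$$\prod_{l<H}\prod_ku\big(b^{(l)}_k\big).\tag{4}$$
The series $\Theta_{H,j}$ has nonnegative coefficients. Also, $\mathbb E\sigma_l'^2$ is the mean of $\psi_l$, which is $m_{l-1}/m_l$. By (1), the unnormalized NTK at $t=\mathbf1$ therefore equals
$$\sum_{l=0}^Hm_l\le L\bar n.\tag{5}$$

These activations are polynomials. To meet Assumption 2, multiply each by a smooth cutoff at a large scale and renormalize it to $\mathbb E\sigma_l^2=1$. As the scale grows, the Hermite coefficients and $\mathbb E\sigma_l'^2$ converge. So do the probability of each finite tree and the normalizing constant. Hence the lower bounds below are valid for the suprema $\bar a_S$.

**Step 3: the leaves determine the type.** Put $\kappa_0=1$. Call an outcome *spread* if, for each $0\le l<H$, distinct particles at level $l$ are at circular distance more than $3\kappa_l$.

Condition on the tree. For two particles at level $l$, fix everything except the last displacement of one of them. The pair violates the condition with probability at most $(6\kappa_l+1)/\kappa_{l+1}\le7/B$. There are at most $H\bar n^2/2$ pairs, so the outcome is spread with probability at least $1/2$.

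In a spread outcome the leaves occupy distinct sites, which form a set $S$. Each leaf is within $\frac12\sum_{i=1}^l\kappa_i\le\frac34\kappa_l$ of its ancestor at level $l$. Thus, for $l<H$, two leaves share that ancestor exactly when their distance is at most $\frac32\kappa_l$. The set $S$ therefore determines the type.

Let $\mathcal F_{\mathbf b}$ be the family of sets arising from spread outcomes of type $\mathbf b$. We have shown that these families are disjoint. By (4) and (5),
$$\sum_{S\in\mathcal F_{\mathbf b}}\bar a_S\ge\frac1{2L\bar n}\prod_{l<H}\prod_ku\big(b_k^{(l)}\big).$$
Every $S\in\mathcal F_{\mathbf b}$ has size $m_*+\sum_{l,k}kb_k^{(l)}$. Summing over $\mathbf b$ and using (3), we obtain
$$W_*\ge\frac{e^{-sm_*}}{2L\bar n}\Big(\frac s{4e}\,e^{c_*/s}\Big)^{L-2}.$$
Now $sm_*\le C\log(1/\rho)$, $\bar n\le CL\rho^{-4}$ and $1/s\ge\rho^{-2}-1$. Hence $W_*\ge2W$ when the constant in $W$ is large enough.

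**Step 4: the task.** By Lemma 3, $\sum_S\sum_iw_S(U_i)\le M$. So some $S$ with $|S|\le\bar n$ and $\bar a_S>0$ satisfies $\sum_iw_S(U_i)\le M\bar a_Se^{-s|S|}/W_*$. Choose $K\in\mathcal S_L$ with $a_S(K)\ge\bar a_S/2$, and put $\Gamma_*=e^{s|S|}/a_S(K)\ge1$. Then
$$\Gamma_K(\mathcal D_S,\rho)\le\Gamma_*,\qquad w_S(U_i)\le\frac M{W\Gamma_*}\quad\text{for all }i.\tag{6}$$
Lemma 3 gives $\Gamma_{U_i}(\mathcal D_S,0)\ge W\Gamma_*/M$, which proves the theorem. ∎

**Remark:** A prescribed bound on the Lipschitz constants does not affect the construction. Without skip connections, replacing $\sigma_l(z)$ by $\varepsilon_l\sigma_l(z/\varepsilon_{l-1})$, with $\varepsilon_0=1$, multiplies both $\Sigma_l$ and $\Theta_l$ by $\varepsilon_l^2$. The normalized NTK is unchanged, and the Lipschitz constants can be made arbitrarily small.

## D Proof of Theorem 2

### D.1 The envelope of the search space

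**Lemma 4.** For $0<s\le1/2$,
$$\log\sum_n\bar a_ne^{-s|n|}\le c_*\frac{L-2}s+CL\log\frac{L\log(2p)}s.$$

*Proof.* A *history* of the process in Lemma 1 lists the initial choice, followed by the symbols and displacements of steps $H,\dots,1$. Particles are listed in birth order. A history determines $n$ in the same way for all architectures. It therefore suffices to bound
$$\sum_{\text{histories}}\ \sup_K\mathbb P_K(\text{history})\,e^{-s|n|}.$$
We bound the supremum by maximizing each factor of the probability separately.

Put $s'=s-s^2$. Assign cost $0$ to the symbol $*$, cost $k-1$ to an ordinary symbol $k$, and cost $k$ to a marked symbol $(k,e)$. Weight each symbol by $e^{-s'\cdot\text{cost}}$. Each step involves three sums.

*Ordinary symbols.* Suppose there are $m$ ordinary parents, and group their symbol lists by counts. Once the counts of the symbols $k\ge2$ are fixed, there are at most $m+1$ choices for the counts of $*$ and $1$. By (2), the bound $u\le1$ and Lemma 2, the weighted sum of maximal probabilities is at most
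$$\frac{m+1}{u(m)}\prod_{k\ge1}F(s'k)\le3(m+1)^{3/2}e^{c_*/s'}.\tag{7}$$
In step $H$ there is at most one parent, so the sum is also at most $1+1/(1-e^{-s'})\le C/s$.

*The marked symbol.* The weighted sum is at most $1+2/(1-e^{-s'})\le C/s$.

*Displacements.* A list of $D$ displacements has maximal probability $\kappa^{-D}$, where $\kappa$ is the size of the smallest centered window containing it. The sum over lists is
$$1+\sum_{3\le\kappa\le p,\ \kappa\text{ odd}}\big(1-(1-2/\kappa)^D\big)\le1+D\log p.\tag{8}$$

It remains to remove the dependence of (7) and (8) on the history. Let step $l$ have $m_l$ ordinary parents, $D_l$ displaced children and total cost $\Delta_l$. Every ordinary particle has an ordinary child. Hence
$$m_l\le|n|,\qquad D_l\le|n|+1,\qquad\sum_l\Delta_l\le|n|.$$
Put $R_l=3(m_l+1)^{3/2}(1+D_l\log p)$. Then $R_l\le6(|n|+1)^3\log(2p)$. Since $(|n|+1)^{3H}e^{-s^2|n|}\le e(3H/s^2)^{3H}$, it follows that
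$$e^{-s|n|}\le\Lambda\prod_{l=1}^H\frac{e^{-s'\Delta_l}}{R_l},\qquad\Lambda=e\,(6\log(2p))^H\Big(\frac{3H}{s^2}\Big)^{3H}.$$

Insert this bound and sum over the steps in the order $1,\dots,H$, taking displacements before symbols. Whatever the earlier history, each step $l<H$ contributes at most $(C/s)e^{c_*/s'}$. Step $H$ contributes at most $(C/s)^2$, and the initial choice at most $3$. Since $1/s'\le1/s+2$ and $H-1=L-2$, the lemma follows. ∎

### D.2 Smoothing

Given $X$, let $\hat x_j=x_j\cos\rho+v_j\sin\rho$, where the $v_j$ are independent uniform unit vectors orthogonal to $x_j$. Then $\hat X\in\mathcal B(X,\rho)$. Using independent perturbations of the two arguments, define
$$Tg(X)=\mathbb Eg(\hat X),\qquad K^T(X,X')=\mathbb EK(\hat X,\hat X').$$
Averaging a feature map of $K$ gives a feature map of $K^T$, so $\|Tg\|_{K^T}\le\|g\|_K$.

Put $U_0=\sum_n\bar a_n(t^n)^T$. Then $U_0-K^T$ is positive semidefinite for every $K\in\mathcal S_L$. Each term of $U_0$ is continuous and has constant diagonal. If $U_0(X,X)\le Z$, the series converges uniformly, and $U=U_0/Z$ and $h=Tg$ have the required properties.

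To bound the diagonal, put $\lambda=\sin^2\rho$. Two independent perturbations of $x_j$ have inner product $1-\lambda(1-\xi_j)>0$. The $\xi_j$ are independent, with density proportional to $(1-\xi^2)^{(d-4)/2}$ on $[-1,1]$. Symmetry and the beta integral give
$$\mathbb E\frac1{1-\xi}=\mathbb E\frac1{1-\xi^2}=\frac{d-3}{d-4}\le2.\tag{9}$$
We have
$$U_0(X,X)=\mathbb E\sum_n\bar a_n\prod_j\big(1-\lambda(1-\xi_j)\big)^{n_j}.$$

On the event $\max_j\xi_j\le\rho^2$, each base is at most $e^{-s}$, where $s=\rho^2(1-2\rho^2)$. Lemma 4 bounds this contribution, and $1/s\le\rho^{-2}+4$.

Off this event, use $\bar a_n\le1$ to bound the sum by $\prod_j(\lambda(1-\xi_j))^{-1}$. Reweighting $\xi$ by $1/(1-\xi^2)$ gives the law of a coordinate $\xi'$ of a uniform unit vector in $\mathbb R^{d-3}$. The spherical cap bound $\mathbb P(\xi'>\eta)\le e^{-(d-3)\eta^2/2}$ and (9) yield
$$\mathbb E\frac{\mathbb 1\{\xi>\rho^2\}}{1-\xi}\le4e^{-(d-3)\rho^4/2}.$$
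By a union bound and independence, this contribution is at most
$$2p\,(2/\lambda)^pe^{-(d-3)\rho^4/2}\le(4/\lambda)^pe^{-(d-3)\rho^4/2}\le1.$$
The last step uses $\log(4/\lambda)\le2/\rho$ and $d-3\ge4p\rho^{-5}$. Hence $U_0(X,X)\le Z$.

Finally, the triangle inequality for angles gives
$$\min_{\hat X\in\mathcal B(X,r)}y\,Tg(\hat X)\ \ge\min_{\hat X\in\mathcal B(X,r+\rho)}y\,g(\hat X).\tag{10}$$
Therefore $\Gamma_U(\mathcal D,r)\le Z\,\Gamma_K(\mathcal D,r+\rho)$. ∎

## E Proofs of the remaining results

### E.1 Proof of Proposition 3

Put $\bar t=p^{-1}\sum_jt_j$ and $\lambda=\sin^2\rho$. By Lemma 1 with one pixel, each $K\in\mathcal S_{\rm FC}$ is a convex combination of powers of $\bar t$. Repeat Appendix D.2 with $U_0=\sum_{k\ge0}(\bar t^{\,k})^T$. Writing $\bar\xi=p^{-1}\sum_j\xi_j$, Jensen's inequality and (9) give
$$U_0(X,X)=\mathbb E\frac1{\lambda(1-\bar\xi)}\le\frac{d-3}{\lambda(d-4)}.$$
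This proves the upper bound.

One hidden layer with activation $h_k$ has normalized NTK $\bar t^{\,k}$, whose coefficient at each set of size $k$ is $k!/p^k$. Lipschitz cutoffs approach this value. Apply the averaging in Step 4 of Appendix C, with $M=1$ and with $a_S(K)$ arbitrarily close to its supremum. It gives
$$V_\rho(\mathcal S_{\rm FC})\ge\sum_{k\ge0}\binom pk\frac{k!}{p^k}(1-\lambda)^k\ge\sum_{k\ge0}\Big(1-\frac1p\binom k2\Big)(1-\lambda)^k\ge\frac1\lambda-\frac1{p\lambda^3}.\qquad∎$$

### E.2 Proof of Corollary 4

For a normalized kernel, $\|\nabla\ell_i(g)\|\le1$ and $-\langle g,\nabla\ell_i(g)\rangle\le\sup_zz/(1+e^z)\le1/e$. Hence, for $\gamma\le1$,
$$\|g_{i+1}\|^2\le\|g_i\|^2+2\gamma/e+\gamma^2\le\|g_i\|^2+2.\tag{11}$$

For any fixed $h$, convexity gives
$$\|g_{i+1}-h\|^2\le\|g_i-h\|^2-2\gamma\big(\ell_i(g_i)-\ell_i(h)\big)+\gamma^2.$$
Write $\mathcal L=(1-\beta)\mathcal L_0+\beta\mathcal L_\rho$. With fresh samples and the worst-case adversary, $\mathbb E\ell_i(g_i)=\mathbb E\mathcal L(g_i)$ and $\mathbb E\ell_i(h)\le\mathcal L(h)$. Summing over $N$ steps yields
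$$\mathbb E\mathcal L(\bar g)\le\mathcal L(h)+\frac{\|h\|^2}{2\gamma N}+\frac\gamma2.\tag{12}$$

*a)* Take $S$, $K$ and $\Gamma_*$ from (6). The function $h=6g_S/\cos^{|S|}\rho$ has $\mathcal L_\rho(h)\le e^{-6}$ and $\|h\|_K^2\le36\Gamma_*$. With $N=\lceil180000\,\Gamma_*\rceil$, the right side of (12) is below $0.02$.

For an iterate $g$ of $U_i$ after at most $N'$ steps, combine $\ell(z)\ge\log2-z/2$ with Lemma 3, (6) and (11). This gives
$$\mathcal L_0(g)\ge\log2-\frac12\sqrt{\frac{2N'M}{W\Gamma_*}},$$
which is at least $0.6$ when $N'\le cNW/M$.

*b)* By (11) and Theorem 2, $\|Tg\|_U^2\le2ZN$. By (10), $\mathcal L_r(Tg)\le\mathcal L_{r+\rho}(g)$ for $r=0$ and $r=\rho$. Apply (12) with $h=Tg$, $\gamma=\delta$ and $\lceil2ZN/\delta^2\rceil$ steps. ∎
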